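# Federated Edge Caching by Voting: Pooled-Data Accuracy from Cache Contents and a Cube-Root Law for Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge caching, base stations (BSs) share caching decisions and keep their request logs private. This paper determines how much accuracy is lost by doing so. Each of $B$ BSs observes $n$ requests on average and reveals only its least-frequently-used (LFU) cache of size $C$. Under a common popularity profile, storing the $C$ tiles that appear in the most caches gives an excess miss probability of $O(\sqrt{C/(nB)})$. This is the minimax rate for pooling all the requests. It holds for every profile, library size and number of BSs, with no logarithmic loss. When the profiles have average disparity $\Delta$ from the target, caches become less informative than requests. Pooling attains $\sqrt{C/(nB)}+\Delta$, whereas the minimax rate from caches is

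$$\sqrt{C/(nB)}+\Delta+(C\Delta/n)^{1/3}$$

up to logarithmic factors, provided that $B\le n/C$ or that $\Delta$ exceeds roughly $(C/n)^2$. A vote within a committee of suitable size attains this rate. The lower bound holds for every aggregation rule and for arbitrarily many BSs.

## I. Introduction

### A. Overview

A BS serving virtual reality (VR) users must decide which video tiles to store before it has seen many requests for them. Nearby BSs face similar demands, so cooperation should help. Tharakan et al. [1] propose that each BS combine the caching strategies of neighboring BSs, neighboring users and past time slots, using one-bit messages. They bound the resulting cache hit in terms of the disparities between these sources.

That bound contains no term that decreases with the number of BSs. There is also a structural obstacle: the hit rate is linear in the strategy, so a fixed mixture of equally good caches is exactly as good as one of them. Two questions therefore remain. Can caching decisions alone deliver the statistical benefit of the whole network's requests? If so, how much heterogeneity can this benefit survive? This paper answers both in the independent reference model with Poisson arrivals.

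### B. Related Work

Weighted combinations of caching strategies are analyzed in [1], [2]. For a single cache facing $T$ requests, the minimax regret has order $\sqrt{CT}$ [3], [4]. In distributed statistics, averaging local empirical minimizers matches the pooled rate only for a limited number of machines, because their common bias does not average out [5], [6].

The closest results concern voting over local top-$k$ lists. Meng et al. [7] use such a vote to select attributes for decision trees. Their guarantee improves with the number of machines when each machine already succeeds with constant probability. Amiraz, Krauthgamer and Nadler [8] treat signals too weak for one machine, and prove exact support recovery for sparse Gaussian means above a signal threshold. Neither work gives the pooled minimax rate without a separation assumption. In social choice, [9] compares approval voting with other rules that see the same ballots, and [10] shows that plurality voting can be a very inefficient way to aggregate general signals.

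One can also estimate the whole profile from specially designed messages [11], [12]. For a library of $N$ tiles, this route reaches the pooled rate with roughly $\min(N,n)$ bits per BS. Sparse heterogeneity is considered in [13]. Here the message is simply the ordinary LFU cache.

### C. Contributions and Organization

- A vote over LFU caches attains the pooled minimax rate up to an absolute constant, for all parameter values (Theorem 1).
- Under heterogeneous or drifting demands, the additional loss is controlled by the sum of the voters' disparities (Theorem 2).
- Optimizing the number of voters gives a cube-root dependence on the disparity. No rule that sees only the caches improves on it by more than logarithmic factors (Theorem 3).
- Over a horizon $T$, about $\log_2T$ cache exchanges give each BS the optimal regret $O(\sqrt{CT/B})$ (Corollary 1).

Section II gives the model and Section III the algorithm. Section IV states the guarantees, and Section V concludes. The proofs are in the appendices and use no result of [1].

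## II. System Model and Problem Formulation

The library is $[N]=\{1,\dots,N\}$, and a cache is a set of at most $C<N$ tiles. A BS must choose a cache for its next time window, in which requests follow an unknown probability vector $p$. The *excess miss probability* of a cache $S$ is

$$\mathcal E(S)=\max_{|A|\le C}p(A)-p(S).$$

The BS has $B$ *sources*. A source may be a neighboring BS, a user or a past window. Source $j$ has profile $p_j$ and observes counts $X_{j,f}\sim\mathrm{Poi}(np_{j,f})$, independent over all sources $j$ and tiles $f$. If demand changes within a window, $p_j$ is its average over that window. The wireless links are not modeled.

Give each tile the score $Y_{j,f}=X_{j,f}+U_{j,f}$, where the independent uniform variables $U_{j,f}\in(0,1)$ break ties. The *LFU cache* $S_j$ consists of the $C$ highest-scoring tiles, omitting any that were never requested.

As in [1], sources are compared through the hit rates of caching strategies.

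**Definition 1 (Disparity).** The disparity of source $j$ is $\Delta_j=\max_{|A|\le C}|p_j(A)-p(A)|$.

**Definition 2 (Minimax risks).** For $\Delta\in[0,1]$, let

$$R_{\rm cache}=\sup_N\ \inf_{S}\ \sup_{p,p_1,\dots,p_B:\ \frac1B\sum_j\Delta_j\le\Delta}\mathbb E\,\mathcal E(S).$$

The infimum is over randomized rules that see only $S_1,\dots,S_B$ and know the parameters $n,C,N,\Delta$. The risk $R_{\rm data}$ is defined in the same way for rules that see all the counts.

Throughout, $c$ and $K$ are positive absolute constants that may change from line to line.

## III. Distributed Voting Algorithm

**Algorithm 1 (Cache vote).**

1. Each source $j$ announces $S_j$.
2. The BS computes $V_f=|\{j:f\in S_j\}|$ for each tile $f$.
3. It stores the set $\hat S$ of the $C$ tiles with the largest $V_f$, breaking ties uniformly at random.

**Algorithm 2 (Committee vote).** The BS runs Algorithm 1 on a uniformly random set of $k$ sources, where

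$$k=\max\Big\{1,\Big\lfloor\min\Big(B,\ \frac nC,\ \Big(\frac{C}{n\Delta^2}\Big)^{1/3}\Big)\Big\rfloor\Big\}.$$

Neither algorithm needs a server. Each BS personalizes its cache by choosing its own sources.

## IV. Theoretical Guarantees

The benchmark is the following standard calculation.

**Proposition 1.** $R_{\rm data}$ lies between two absolute constant multiples of $\min\{1,\sqrt{C/(nB)}\}+\Delta$.

*Proof:* See Appendix A.

### A. Common Popularity

**Theorem 1.** *Suppose $p_1=\dots=p_B=p$. For all $n>0$, $B\ge1$, $1\le C<N$ and $p$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat S)\le\min\Big\{\mathbb E\,\mathcal E(S_1),\ K\sqrt{\frac{C}{nB}}\Big\}.$$

*Proof:* See Appendix B.

Every mixture of the local caches with fixed weights has expected excess exactly $\mathbb E\,\mathcal E(S_1)$. The vote is therefore at least as good on every instance. When $n\ge C$, its worst case is smaller by a factor of order $\sqrt B$.

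The theorem covers profiles for which the optimal tiles appear in only a tiny fraction of the local caches. In that regime, a union bound over the competing tiles loses a logarithm. The proof recovers this loss by showing that the probability of being cached then responds more sharply to popularity.

### B. Communication Cost and Convergence

Each source sends one message. It takes one bit per tile, or at most $\lceil C\log_2(eN/C)\rceil$ bits in total, whatever the values of $n$ and $B$.

Suppose now that each of $B$ BSs receives Poisson requests at unit rate with profile $p$. The *regret* of a BS at time $T$ is its expected number of misses minus that of the best cache for $p$.

**Corollary 1.** *Let the BSs exchange the LFU caches of their past requests at times $1,2,4,\dots$, and store the result of the latest vote. Then each BS has regret at most $1+K\sqrt{CT/B}$. For $T\ge C/B$, every policy has worst-case regret at least $c\sqrt{CT/B}$, even if all requests are shared instantly.*

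*Proof:* By Theorem 1, the interval $[2^i,2^{i+1})$ contributes at most $K\sqrt{2^iC/B}$, and these terms form a geometric sum. For the lower bound, use the pairs prior of Appendix A with $n=T$. Its Bayes risk is at least $c\sqrt{C/(TB)}$ at every time up to $T$. ∎

### C. Heterogeneous and Drifting Demands

**Theorem 2.** *For $n\ge C$ and arbitrary $p,p_1,\dots,p_B$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat S)\le K\sqrt{\frac C{nB}}+K\log(2nB)\Big(\sum_{j=1}^B\Delta_j+\frac Cn\Big).$$

*Proof:* See Appendix C.

This bound contains the sum of the disparities, whereas Proposition 1 contains their average. The next theorem shows that the resulting loss is unavoidable.

**Theorem 3 (Cube-root law).** *There is an absolute constant $K_0$ with the following property. Let $n\ge C$, $L=\log(2n)$, and*

$$\rho=\sqrt{\frac{C}{nB}}+\Delta+\Big(\frac{C\Delta}{n}\Big)^{1/3}.$$

*If $B\le n/C$, or if $\Delta\ge K_0(CL/n)^2$, then*

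$$cL^{-2/3}\rho\ \le\ R_{\rm cache}\ \le\ KL\rho .$$

*Algorithm 2 attains the upper bound.*

*Proof:* See Appendix D.

To interpret this, let $r=\sqrt{C/n}$ be the error of a single source, and suppose it is to be reduced by a factor $A\le1/r$. About $A^2$ sources are needed, whether they share requests or caches. Shared requests tolerate a disparity of order $r/A$. Shared caches tolerate only $r/A^3$, up to logarithms, however many sources are available.

## V. Conclusion

Under a common profile, LFU caches achieve the same minimax rate as the underlying requests, and a plain vote suffices to attain it. Under heterogeneity, sharing caches has a price that grows as the cube root of the disparity.

Theorem 3 does not determine the rate when both $B>n/C$ and $\Delta<K_0(CL/n)^2$. In that range, Appendix D shows that the risk is already at most $C/n$ times a polylogarithmic factor. The lower bound also does not cover a BS that holds a sample known to come from $p$. These cases, and sources with unequal loads, remain open.

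## Appendix A: Proof of Proposition 1

Let $\hat p=\sum_jX_j/(nB)$. Then $\mathbb E\|\hat p-\mathbb E\hat p\|_2^2=1/(nB)$. The top $C$ tiles of $\hat p$ have excess at most $2\sqrt C\|\hat p-\mathbb E\hat p\|_2+2\Delta$. Together with $\mathcal E\le1$, this gives the upper bound.

For the lower bound, take $C$ pairs of tiles and $p_j=p$. Each pair has probabilities $(1\pm a)/(2C)$ in an independent random order, where $a=\frac14\min\{1,\sqrt{C/(nB)}\}$. Reversing a pair changes the law of the data by Kullback–Leibler (KL) divergence at most $3nBa^2/C\le3/16$. By Pinsker's inequality, any guess of its order fails with probability at least $1/3$.

Guess that the first tile of a pair is the popular one exactly when it is stored. A wrong guess means that a popular tile is omitted or an unpopular one is stored. Omissions are at least as numerous, and each costs at least $a/C$. The Bayes risk is thus at least $a/6$.

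Finally, let every $p_j$ be uniform on $2C$ tiles. Let $p$ equal $(1\pm\Delta)/(2C)$ on the two halves, in either order. The excesses of any cache under these two targets sum to at least $\Delta$. ∎

## Appendix B: Proof of Theorem 1

### A. Thresholds and Levels

By continuity, assume that all $\lambda_f=np_f$ are positive, and order them as $\lambda_1\ge\dots\ge\lambda_N$. Let $\bar F_\mu(t)=\mathbb P(\mathrm{Poi}(\mu)+U>t)$. Scores have a monotone likelihood ratio in $\mu$. Hence, for $\mu\le x$, we have $\bar F_\mu\le\bar F_x$, and

$$\frac{\bar F_\mu(t)}{\bar F_x(t)}\quad\text{and}\quad\frac{1-\bar F_\mu(t)}{1-\bar F_x(t)}\quad\text{are nonincreasing in }t>0.\tag{1}$$

At source 1, let $\tau_f$ be the maximum of $1$ and the $C$-th largest score among tiles other than $f$. Then $\pi_f:=\mathbb P(f\in S_1)=\mathbb E\bar F_{\lambda_f}(\tau_f)$. Put

$$\tau=\tau_C,\qquad\psi(x)=\mathbb E\bar F_x(\tau).$$

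The threshold $\tau_f$ is stochastically nondecreasing in $f$, so

$$\pi_f\ge\psi(\lambda_f)\ \ (f\le C),\qquad\pi_g\le\psi(\lambda_g)\ \ (g>C).\tag{2}$$

For $x>0$, let $m_x=|\{f:\lambda_f>x\}|$ and $D_x(S)=\min(C,m_x)-|S\cap[m_x]|$. Then

$$n\,\mathcal E(S)=\int_0^\infty D_x(S)\,dx.\tag{3}$$

Define the good and wrong tiles at level $x$ by $\mathcal G=[\min(C,m_x)]$ and $\mathcal W=\{g:g>\max(C,m_x)\}$. Then $|\mathcal G|\le C_x:=\min(C,n/x)$, and

$$D_x(S)\le|\mathcal G\setminus S|\ \text{ always},\qquad D_x(S)\le|S\cap\mathcal W|\ \text{ if }|S|=C.\tag{4}$$

Finally, set

$$\delta(x)=\frac{\mathbb ED_x(S_1)}{C},\qquad\alpha(x)=\arcsin\sqrt{\psi(x)},$$

$$\nu=\min(1,n/C),\qquad\ell(y)=\log\big(10\max\{1,\nu/y\}\big).$$

Lemma 3 will show that $\alpha$ grows quickly at every level where a local cache makes many mistakes. Lemmas 4 and 5 will show that the vote never makes more mistakes, and makes few once $\alpha(x)$ is far from $\alpha(\lambda_C)$.

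### B. Sensitivity of an LFU Cache

**Lemma 1.** *Let $t\ge1$ and $q=\bar F_x(t)$. Then $\partial_xq\ge c\,q(1-q)\sqrt{\log(e/q)/x}$. If $x\le1$, then also $\partial_xq\ge q/(ex)$.*

*Proof:* For an integer $k\ge1$, let $q_k=\mathbb P(\mathrm{Poi}(x)\ge k)$ and $w_k=q_k-q_{k+1}$. Then $q_k=\int_0^{\sqrt x}h$, where $h(y)\propto y^{2k-1}e^{-y^2}$ is a density on $(0,\infty)$.

We use the one-dimensional Gaussian isoperimetric comparison (see [14]), whose proof is short. Let $h_0$ be the normal density of variance $1/2$ with mass $q_k$ to the left of $\sqrt x$. The function $\log(h/h_0)$ is concave. If it were negative at $\sqrt x$, it would be negative on one whole side of $\sqrt x$, contradicting the equality of masses. So $h(\sqrt x)\ge h_0(\sqrt x)$, and the usual normal tail estimate gives

$$\partial_xq_k=\frac{h(\sqrt x)}{2\sqrt x}\ge c\,q_k(1-q_k)\sqrt{\log(e/q_k)/x}.$$

For $t=k+u$ with $u\in[0,1)$, we have $q=(1-u)q_k+uq_{k+1}$. If $q_{k+1}\ge1/4$, the display gives $\partial_xq\ge c(1-q)/\sqrt x$, which suffices.

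Otherwise $q_k\le2/3$, since $w_k\le1/e$. Hence $\partial_xq\ge cq\sqrt{\log(e/q_k)/x}$, and it is enough to check that $q_{k+1}\ge q_k^2/4$. This is clear if $q_{k+1}\ge q_k/2$. If not, then $w_k\ge q_k/2$, and $x\ge kq_k$ by Markov's inequality. So $q_{k+1}\ge w_kx/(k+1)\ge q_k^2/4$.

For $x\le1$, use $\partial_xq_k=kw_k/x$ and $q_k\le e^xw_k$. ∎

The next lemma handles the randomness of the threshold. Its proof uses the amplification of odds by a $C$-out-of-$N$ system, in the spirit of [15].

**Lemma 2.** $\psi'(x)\ge c\,\psi(x)(1-\psi(x))/\sqrt x$.

*Proof:* Let $Q=\bar F_x(\tau)$, $l=\mathbb P(Q<1/3)$ and $h=\mathbb P(Q>2/3)$. We first show that

$$1-l-h\ge lh.\tag{5}$$

Assume $h>0$, since otherwise there is nothing to prove. Then there are $1<t_1<t_2$ with $\bar F_x(t_1)=2/3$ and $\bar F_x(t_2)=1/3$. For a tile of intensity $\mu$, the odds of exceeding $t_1$ divided by the odds of exceeding $t_2$ equal

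$$\frac{\bar F_\mu(t_1)}{\bar F_\mu(t_2)}\cdot\frac{1-\bar F_\mu(t_2)}{1-\bar F_\mu(t_1)}.$$

Both factors are at least 1. By (1), the first is at least 2 if $\mu\le x$, and the second is at least 2 if $\mu\ge x$.

Doubling the odds of independent events reweights the probability that exactly $k$ occur in proportion to $2^k$. It therefore at least doubles the odds that $C$ or more occur. Thus $(1-h)/h\ge2l/(1-l)$, which is (5).

Let $a=\mathbb E[Q(1-Q)]$. Then $\psi\le h+3a$ and $1-\psi\le l+3a$, while (5) gives $lh\le9a/2$. Hence $\psi(1-\psi)\le10a$. Lemma 1 gives $\psi'\ge ca/\sqrt x$. ∎

**Lemma 3.** $\alpha'(x)\ge c\sqrt{C/n}\ \delta(x)^{3/4}\sqrt{\ell(\psi(x))}$.

*Proof:* Abbreviate $\psi=\psi(x)$, $\delta=\delta(x)$ and $\ell=\ell(\psi)$, and assume $\delta>0$. The claim is equivalent to

$$(\psi')^2\ge c\,(C/n)\,\delta^{3/2}\,\psi(1-\psi)\,\ell.\tag{6}$$

If $\psi\ge1/2$, then $\ell\le\log20$, and (2) and (4) give $C\delta\le(n/x)(1-\psi)$. Lemma 2 then gives (6). Assume from now on that $\psi<1/2$.

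For $t_0\ge1$, on the event $\tau>t_0$ the cache is full and all its scores exceed $t_0$. By (4) and the stochastic ordering of the thresholds,

$$C\delta\le C_x\,\mathbb P(\tau\le t_0)+\sum_{g\in\mathcal W}\mathbb E\bar F_{\lambda_g}(\max\{\tau,t_0\}).\tag{7}$$

*Step 1.* We show that

$$(\psi')^2\ge c\,\delta^{1/2}\,\ell\,\psi^2/x.\tag{8}$$

Let $Q=\bar F_x(\tau)$. If $\mathbb E[Q;Q\le\sqrt\psi]\ge\psi/2$, Lemma 1 gives $\psi'\ge c\psi\sqrt{\log(e/\psi)/x}$, and (8) follows.

Otherwise $\mathbb P(Q>\sqrt\psi)>\psi/2$. Choose $t_0>1$ with $\bar F_x(t_0)=\sqrt\psi$. Using Markov's inequality for the upper bound,

$$\psi/2<\mathbb P(\tau\le t_0)\le\sqrt\psi .$$

Let $R=\sum_{g\in\mathcal W}\bar F_{\lambda_g}(t_0)$. When $\tau\le t_0$, fewer than $C$ tiles of $\mathcal W$ exceed $t_0$. If $R\ge2C$, this has probability at most $e^{-R/8}$ by Chernoff's bound. Hence $R\le2C+8\log(2/\psi)$.

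By (1), $\bar F_{\lambda_g}(t)\le\bar F_x(t)\bar F_{\lambda_g}(t_0)/\sqrt\psi$ for $t\ge t_0$ and $g\in\mathcal W$. The sum in (7) is therefore at most $R\sqrt\psi$, which yields $\delta\le K\psi^{1/4}$. Consequently $\delta^{1/2}\ell\le K$, and (8) follows from Lemma 2.

*Step 2.* We show that $\psi(\mu)/\mu\le K\psi(x)/x$ for $\mu\le x$. The function $e^\mu\psi(\mu)/\mu$ is a power series with nonnegative coefficients, which settles the case $\mu\le x\le1$. For $1\le\mu\le x$, Lemma 2 gives $\psi(\mu)\le\psi(x)e^{-c(\sqrt x-\sqrt\mu)}$, while $x/\mu\le(1+\sqrt x-\sqrt\mu)^2$. For $\mu<1<x$, combine these two cases.

*Step 3.* Let $\zeta=\mathbb P(\tau=1)$. Taking $t_0=1$ in (7), and using Step 2 and $\sum_g\lambda_g\le n$, gives

$$C\delta\le C_x\zeta+Kn\psi/x.$$

Also $\psi\ge\zeta(1-e^{-x})$. So if $x\ge1$, or if $C_x\zeta\le C\delta/2$, then $\psi/x\ge cC\delta/n$. Substituting this into (8) proves (6).

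In the remaining case, $x<1$ and $\zeta>C\delta/(2C_x)\ge\delta/2$. The event $\tau=1$ gives $\psi'\ge\zeta e^{-x}$, and Lemma 1 gives $\psi'\ge\psi/(ex)$. With $\kappa=n/(xC_x)=\max\{1,n/(Cx)\}$, their product gives

$$(\psi')^2\ge c\,(C/n)\,\delta\,\psi\,\kappa .$$

Since $\psi\ge\delta x/4$, we have $\ell\le\log(40\kappa/\delta)\le K\kappa\delta^{-1/2}$. This proves (6). ∎

### C. Two Bounds for the Vote

The first bound uses the transposition argument of Bahadur and Goodman [16].

**Lemma 4.** $\mathbb ED_x(\hat S)\le C\delta(x)$.

*Proof:* Fix tiles $f<g$. Exchanging their scores and using the monotone likelihood ratio gives $\mathbb P(S_j=A\cup\{f\})\ge\mathbb P(S_j=A\cup\{g\})$ whenever $f,g\notin A$.

Condition on all the sets $S_j\setminus\{f,g\}$ and all the numbers $|S_j\cap\{f,g\}|$. Suppose that $b$ caches contain exactly one of the two tiles. Independently, each contains $f$ with probability at least $1/2$. Such a choice is a mixture of a fair coin and a certain choice of $f$. The number $Z$ choosing $f$ is thus a mixture of laws $i+\mathrm{Bin}(b-i,1/2)$. Hence $\mathbb P(Z=z)\ge\mathbb P(Z=b-z)$ for $z\ge b/2$. It follows that a vote vector with $v_f\ge v_g$ is at least as likely as the vector with these two entries exchanged.

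Now condition only on the sorted totals $V_{(1)}\ge\dots\ge V_{(N)}$. Let $a_i$ be the conditional probability that the tile ranked $i$-th lies in $[m_x]$. Pairing rankings that differ by exchanging two positions shows that $a_1\ge\dots\ge a_N$. The numbers $V_{(i)}/B$ lie in $[0,1]$ and sum to at most $C$, so

$$\sum_{i\le C}a_i\ge\sum_ia_iV_{(i)}/B.$$

Taking expectations gives $\mathbb E|\hat S\cap[m_x]|\ge\mathbb E|S_1\cap[m_x]|$. ∎

**Lemma 5.** *With $\alpha_*=\alpha(\lambda_C)$,*

$$\mathbb ED_x(\hat S)\le C\exp\big(\ell(\psi(x))-B(\alpha(x)-\alpha_*)^2/9\big).$$

*Proof:* Let $a=\min\{\alpha(x),\alpha_*\}$ and $t=|\alpha(x)-\alpha_*|$. The bound exceeds $C$ if $Bt^2<10$, so assume $Bt^2\ge10$. By (2), $\pi_g\le\sin^2a$ on $\mathcal W$ and $\pi_f\ge\sin^2(a+t)$ on $\mathcal G$.

Put $\theta=\sin^2(a+t/3)$, $\theta'=\sin^2(a+2t/3)$ and $v=B\theta+1$. Then $\theta'-\theta\ge\sin^2(t/3)\ge t^2/10$, so $v\le B\theta'$. Concavity of the sine gives $\theta\ge\psi(x)/9$.

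Either every tile in $\hat S$ has at least $v$ votes, or every tile outside $\hat S$ has fewer than $v$. By (4),

$$D_x(\hat S)\le|\{f\in\mathcal G:V_f<v\}|+|\{g\in\mathcal W:V_g\ge v\}|.$$

The Bernoulli KL divergence between $\sin^2y$ and $\sin^2y'$ is at least $-2\log\cos(y-y')\ge(y-y')^2$. Chernoff's bound therefore gives $\mathbb P(V_f<v)\le e^{-Bt^2/9}$ on $\mathcal G$. On $\mathcal W$,

$$\mathbb P(V_g\ge v)\le\frac{\mathbb E[V_g;V_g\ge v]}{v}=\frac{B\pi_g}{v}\,\mathbb P\big(\mathrm{Bin}(B-1,\pi_g)\ge B\theta\big)\le\frac{\pi_g}{\theta}e^{-Bt^2/9}.$$

Since $\sum_g\pi_g\le\min(C,n)=C\nu$, the total is at most $C(1+9\nu/\psi(x))e^{-Bt^2/9}$. ∎

### D. Integration over Levels

Lemma 4 and (3) give the first bound of Theorem 1. For the second, define on $(0,\pi/2]$

$$\Lambda(a)=\ell(\sin^2a),\qquad\eta(a)=\min\{1,e^{\Lambda(a)-B(a-\alpha_*)^2/9}\}.$$

Lemmas 4 and 5 give $\mathbb ED_x(\hat S)\le C\delta(x)^{3/4}\eta(\alpha(x))^{1/4}$. By (3), Lemma 3 and the substitution $a=\alpha(x)$,

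$$n\,\mathbb E\,\mathcal E(\hat S)\le K\sqrt{nC}\int_0^{\pi/2}\frac{\eta(a)^{1/4}}{\sqrt{\Lambda(a)}}\,da .$$

It remains to bound the integral by $K/\sqrt B$. The function $\Lambda$ is nonincreasing, is at least $\log10$, and satisfies $\Lambda(a/2)\le2\Lambda(a)$. Let $I=\{a:B(a-\alpha_*)^2\le18\Lambda(a)\}$ and $\beta=\max I$.

- Outside $I$, the integrand is at most $e^{-B(a-\alpha_*)^2/72}$.
- On $I\cap[\beta/2,\beta]$, we have $|a-\alpha_*|\le6\sqrt{\Lambda(\beta)/B}$, and the integrand is at most $\Lambda(\beta)^{-1/2}$.
- If $a\in I$ and $a<\beta/2$, then $a<\beta-a\le2\sqrt{18\Lambda(a)/B}$. The integral over all of $(0,a]$ is then at most $a/\sqrt{\Lambda(a)}\le\sqrt{72/B}$.

Each part contributes at most $K/\sqrt B$. ∎

## Appendix C: Proof of Theorem 2

For $X\sim\mathrm{Poi}(\mu)$, Chernoff's bound gives $\mathbb P(|\sqrt X-\sqrt\mu|>u)\le2e^{-u^2}$. For $\mu<1$, the identity $\mathbb E[Xh(X)]=\mu\,\mathbb Eh(X+1)$ also gives $\mathbb P(\sqrt X>\sqrt\mu+u+1)\le\mu e^{-u^2}$. Hence, for $L>0$ and $s=1+\sqrt{8L}$,

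$$\mathbb P\big(|\sqrt X-\sqrt\mu|>s\big)\le2\min(1,\mu)\,e^{-8L}.\tag{9}$$

Call a count *typical* if $|\sqrt X-\sqrt\mu|\le s$. In this appendix $L=\log(2nB)$, so $3\le s\le K\sqrt L$.

Keep the ordered intensities $\lambda_f=np_f$ and the notation $D_x$. Let $\lambda_{j,f}=np_{j,f}$ and $e_{j,f}=|\lambda_{j,f}-\lambda_f|$. Separating positive and negative differences gives

$$\sum_f\omega_fe_{j,f}\le2n\Delta_j\quad\text{whenever }\omega\in[0,1]^N\text{ and }\sum_f\omega_f\le C.\tag{10}$$

Put $W=8s\sqrt{\lambda_C}+16s^2$. Split the integral (3) into $\mathrm{Near}(S)$, over $|x-\lambda_C|\le W$, and the remainder $\mathrm{Far}(S)$.

### A. The Far Part

For every $x$, we have $D_x(\hat S)\le\sum_jD_x(S_j)$. When $m_x<C$, this holds because a tile in every local cache belongs to $\hat S$. When $m_x\ge C$, $D_x$ counts empty slots and stored tiles outside $[m_x]$. Each such tile of $\hat S$ either lies in some $S_j$ or has no votes, and $\hat S$ contains at most $C-|S_1|$ tiles with no votes. Thus $\mathrm{Far}(\hat S)\le\sum_j\mathrm{Far}(S_j)$.

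Pair each $f\in[C]\setminus S_j$ with a distinct $g\in S_j\setminus[C]$ or with an empty slot. Treat an empty slot as a tile whose intensities and count are zero. Each pair satisfies $X_{j,f}\le X_{j,g}$ and $\lambda_g\le\lambda_C\le\lambda_f$. It contributes $\mathbf 1\{\lambda_g\le x<\lambda_f\}$ to $D_x(S_j)$.

If all counts at source $j$ are typical, then $\sqrt{\lambda_{j,f}}\le\sqrt{\lambda_{j,g}}+2s$. Using $4s\sqrt{e_{j,g}}\le e_{j,g}+4s^2$, this gives

$$\lambda_f-\lambda_g\le e_{j,f}+2e_{j,g}+W/2.$$

The pair contributes to $\mathrm{Far}$ only if $\lambda_f-\lambda_g>W$, and then contributes at most $2e_{j,f}+4e_{j,g}$. By (10), $\mathrm{Far}(S_j)\le12n\Delta_j$. If some count is atypical, we use $\mathrm{Far}(S_j)\le n$. By (9),

$$\mathbb E\,\mathrm{Far}(\hat S)\le12n\sum_j\Delta_j+1.$$

### B. The Near Part

If $\sqrt{\lambda_C}\le8s$, then $\mathrm{Near}(\hat S)\le2WC\le KLC$, and the proof is complete. Otherwise $W\le10s\sqrt{\lambda_C}\le2n$.

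Let $S_j^\flat=\{f\in S_j:Y_{j,f}>\lambda_C/4\}$. Let $\hat S^\flat$ be the vote of these sets, with the same tie-breaking order as $\hat S$. Define

$$\Phi=\mathrm{Near}(\hat S^\flat)+2W\sum_j\big(C-|S_j^\flat|\big).$$

Adding or removing one vote changes the winning set by at most one swap, and so changes $\mathrm{Near}$ by at most $2W$. Hence $\mathrm{Near}(\hat S)\le\Phi$.

Let $\mathbb E_\theta$ refer to the intensities $(1-\theta)\lambda_f+\theta\lambda_{j,f}$. At $\theta=0$, if all counts are typical, then every $S_j^\flat$ is full and equals $S_j$. In all cases $\Phi\le2WC(B+1)\le8n^2B$. Theorem 1 and (9) give

$$\mathbb E_0\Phi\le K\sqrt{nC/B}+K.$$

For Poisson counts, $\partial_\mu\mathbb Eh(X)=\mathbb E[h(X+1)-h(X)]$. An extra request for $f$ at source $j$ changes $\Phi$ only if it makes $f$ enter $S_j^\flat$, and then by at most $4W$. Let $\mu$ be the current intensity and $\omega_f=\mathbb P_\theta(f\in S_j^\flat)$. The probability of entering is

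$$\partial_\mu\omega_f=\frac{\mathbb E_\theta[X_{j,f}-\mu;\ f\in S_j^\flat]}{\mu}\le\frac{12s\,\omega_f}{\sqrt{\lambda_C}}+2e^{-4L}.$$

To verify the inequality, first let $\mu\ge\lambda_C/16$. A typical count has $X_{j,f}-\mu\le3s\sqrt\mu$, and atypical counts are handled by Cauchy–Schwarz and (9). If $\mu<\lambda_C/16$, entering requires $X_{j,f}>\lambda_C/4-2$. Such a count is atypical, since a typical one is at most $9\lambda_C/64$.

Summing over $j$ and $f$, with (10) and $\sum_fe_{j,f}\le2n$, gives

$$\frac d{d\theta}\mathbb E_\theta\Phi\le4W\sum_j\Big(\frac{24s\,n\Delta_j}{\sqrt{\lambda_C}}+4ne^{-4L}\Big)\le KLn\sum_j\Delta_j+K.$$

Integrate over $\theta\in[0,1]$, add the far part, and divide by $n$. ∎

## Appendix D: Proof of Theorem 3

Write $r=\sqrt{C/n}\le1$, so that $(C\Delta/n)^{1/3}=r^{2/3}\Delta^{1/3}$.

### A. Upper Bound

The disparities of a random committee sum to at most $k\Delta$ in expectation, and $\log(2nk)\le2L$. Theorem 2 bounds the risk by

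$$Kr/\sqrt k+KL(k\Delta+r^2)\le KL(\rho+r^2).$$

Either hypothesis of the theorem implies $r^2\le K\rho$.

### B. The Hard Instance

Since $R_{\rm cache}\ge R_{\rm data}$, Proposition 1 supplies the first two terms of the lower bound. If $\Delta>r$, the third term is at most $\Delta$. If $\Delta<K_0r^4L^2$ and $B\le n/C$, it is at most $KL^{2/3}r/\sqrt B$. We may therefore assume

$$K_0r^4L^2\le\Delta\le r.$$

We construct two targets with disjoint optimal caches. For each, we then construct a random source profile close to the target, such that the two resulting caches have exactly the same law.

Let $s=1+\sqrt{8L}$, and define typical counts as in (9). For a large absolute constant $K_2$, set

$$M=\big\lceil K_2C(rs/\Delta)^{2/3}\big\rceil,\qquad\varepsilon=C/M\le1/K_2,\qquad\mu_0=\frac n{4M}=\frac{\varepsilon}{4r^2}.$$

Choosing $K_0$ large in terms of $K_2$ ensures $\sqrt{\mu_0}\ge8s$, and in particular $M\le n$. The constants $K$ below do not depend on $K_2$.

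Take disjoint sets $P_+$ and $P_-$ of $C$ tiles each. Under target $+$, the intensities are as follows. Target $-$ exchanges the roles of $P_+$ and $P_-$.

| Tiles | Number | Intensity |
|---|---|---|
| good ($P_+$) | $C$ | $\mu_1=(\sqrt{\mu_0}+1/s)^2$ |
| ordinary | $M$ | $\mu_0$ |
| decoy ($P_-$) | $C$ | $(\sqrt{\mu_0}-3s)^2$ |
| filler | $\lceil n\rceil$ | equal shares of the remainder of $n$ |

A source may *raise* a non-filler tile to intensity $(\sqrt{\mu_0}+3s)^2<2\mu_0$, taking the extra mass from the fillers. This is always possible because $2\mu_0(M+2C)\le n$. Each raised tile adds at most $Ks\sqrt{\mu_0}/n$ to the disparity.

All counts at a source are typical with probability at least $1-(2n)^{-7}$. In that case the raised tiles outrank all others. The remaining good and ordinary tiles are all requested, and they outrank the remaining decoys and the fillers.

### C. Making the Cache Laws Close

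Let $b_g$ be the $\mathrm{Bin}(C,g)$ mass function, with $g$ chosen below. A source draws $i\sim b_g$ and raises $i$ uniformly chosen decoys. Its *ideal cache* consists of these decoys and the $C-i$ best-scoring good or ordinary tiles. This is its actual cache whenever all counts are typical.

Let $z$ be the number of good tiles in the ideal cache, and let $m(z,i)$ be the joint law. We claim that, for a suitable $g\le K\varepsilon$,

$$\mathrm{TV}(m,\ b_g\otimes b_g)\le K\varepsilon.\tag{11}$$

This is an analogue of the Diaconis–Freedman bound for sampling without replacement [17].

*Choice of $g$.* Transform all scores by $\bar F_{\mu_0}$, so that small values win. The ordinary tiles become independent uniform variables, with order statistics $\xi_1<\dots<\xi_M$. A good tile has a distribution function $G$ with $G(q)\ge q$.

At a count $y\le(\sqrt{\mu_1}+s)^2$, the likelihood ratio of $\mu_1$ to $\mu_0$ is at most $\exp((\mu_1-\mu_0)(y-\mu_0)/\mu_0)\le K$. Larger counts have probability at most $1/M$ under $\mu_1$, by (9). Therefore $|G(q)-G(q')|\le K|q-q'|+1/M$.

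Put $\gamma_k=G(\xi_k)$ and $g_k=\mathbb E\gamma_k$. Recall that $\mathbb E\xi_k=k/(M+1)$ and $\operatorname{Var}\xi_k\le k/M^2$. For $1\le k,k'\le C+1$, it follows that

$$\frac{k}{M+1}\le g_k\le K\varepsilon,\qquad|g_k-g_{k'}|\le\frac{K|k-k'|}M,\qquad\operatorname{Var}\gamma_k\le\frac{KC}{M^2}.$$

Let $k_0$ be the least $k\ge1$ with $k+2Cg_k\ge C+1$, and set $g=g_{k_0}$. For large $K_2$, all these $g_k$ are at most $1/8$, so $1+3C/4\le k_0\le C+1$. Hence $c\varepsilon\le g\le K\varepsilon$. Minimality gives $|k_0+2Cg-C-1|\le K$. The variables $u_k=\gamma_k/g-1$ satisfy

$$|\mathbb Eu_k|\le\frac{K|k-k_0|}C,\qquad\mathbb Eu_k^2\le\frac KC+\frac{K(k-k_0)^2}{C^2}.\tag{12}$$

*A pointwise bound.* Suppose $i+z\le C$, and let $k=C+1-i-z$. If exactly $z$ good tiles lie below $\xi_k$, then exactly $C-i$ competing tiles do, and these are the ones selected. Thus

$$m(z,i)\ge b_g(i)\,\mathbb E\,b_{\gamma_k}(z).\tag{13}$$

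For any $\gamma=g(1+u)\in[0,1]$,

$$\frac{b_\gamma(z)}{b_g(z)}\ge1+\frac{u(z-Cg)}{1-g}-8u^2(z+Cg).\tag{14}$$

For $|u|\le1/2$, this follows from $\log(1+y)\ge y-y^2$ on $[-1/2,1/2]$ and $e^y\ge1+y$. For $z=0$, it follows from Bernoulli's inequality. In the remaining case the right side is nonpositive.

*Summation.* Let $J=1+|i+z-2Cg|$, so that $|k-k_0|\le KJ$. By (12)–(14), for $i+z\le C$,

$$1-\frac{m(z,i)}{b_g(z)b_g(i)}\le K\Big[\frac{|z-Cg|\,J}{C}+(z+Cg)\Big(\frac1C+\frac{J^2}{C^2}\Big)\Big].$$

Now take $z$ and $i$ independent with law $b_g$. The bound $\mathbb E|z-Cg|\le2Cg$ and Cauchy–Schwarz give $\mathbb E[|z-Cg|J]\le4Cg$. Size-biasing $z$ gives $\mathbb E[(z+Cg)J^2]\le KCg(1+Cg)$. Markov's inequality gives $\mathbb P(i+z>C)\le2g$. Hence $\sum(b_g\otimes b_g-m)_+\le Kg$, which is (11).

Given $(z,i)$, the ideal cache is uniform among the sets with these counts. Since $b_g\otimes b_g$ is symmetric, the ideal laws $\Pi_+$ and $\Pi_-$ under the two targets satisfy $\theta:=\mathrm{TV}(\Pi_+,\Pi_-)\le K\varepsilon$.

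### D. Making the Cache Laws Equal

We first use the mixing device of robust estimation [18]. Under target $\pm$, with probability $\theta/(1+\theta)$, the source instead draws a set $A$ from $(\Pi_\mp-\Pi_\pm)_+/\theta$ and raises exactly its $C$ tiles. Its ideal cache is then $A$. Both ideal laws now equal $\max(\Pi_+,\Pi_-)/(1+\theta)$. The expected number of raised tiles is at most $Cg+C\theta\le KC\varepsilon$.

The actual cache laws $Q_+$ and $Q_-$ satisfy $\|Q_+-Q_-\|_1\le4(2n)^{-7}$. Both give the empty cache probability $e^{-n}$. We remove the remaining difference so that the bound holds for arbitrarily large $B$.

For a nonempty $A$ with $|A|\le C$, let $H(A,\cdot)$ be the law of the LFU cache under the uniform profile on $A$. Since $n/C\ge\mu_0\ge64s^2$, we have $H(A,A)\ge1-Ce^{-n/C}\ge3/4$. As a matrix indexed by nonempty caches, $H$ differs from the identity by at most $1/2$ in the $\ell_1$ norm of each row. So there is a signed measure $\sigma$ with

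$$\sigma H=Q_+-Q_-\ \text{ on nonempty caches},\qquad\|\sigma\|_1\le8(2n)^{-7}.$$

Every row of this matrix sums to $1-e^{-n}$, so $\sigma$ has total mass zero. The identity therefore also holds at the empty cache. Writing $\sigma=\sigma^+-\sigma^-$, we get $Q_++\sigma^-H=Q_-+\sigma^+H$.

Under target $\pm$, mix in these uniform profiles with weights $\sigma^\mp$ and renormalize. The two cache laws are now identical, and

$$\mathbb E\Delta_j\le KC\varepsilon\,\frac{s\sqrt{\mu_0}}n+8(2n)^{-7}\le Ksr\varepsilon^{3/2}\le\frac\Delta4$$

for large $K_2$. The middle inequality uses $r\varepsilon^{3/2}\ge n^{-2}$.

### E. Completing the Lower Bound

Draw the $B$ source profiles independently in this way. The output of any rule then has the same law under both targets.

Under target $\pm$, a cache $S$ has excess at least $(C-|S\cap P_\pm|)(\mu_1-\mu_0)/n$. The two excesses therefore sum to at least

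$$\frac{C(\mu_1-\mu_0)}n\ge\frac{2C\sqrt{\mu_0}}{sn}=\frac{r\sqrt\varepsilon}s .$$

So under one of the targets, the excess is at least $r\sqrt\varepsilon/(2s)$ with probability at least $1/2$. By Markov's inequality, the average disparity exceeds $\Delta$ with probability at most $1/4$. Hence some fixed admissible profiles $p_1,\dots,p_B$ give expected excess at least

$$\frac{r\sqrt\varepsilon}{8s}\ge c\,r^{2/3}\Delta^{1/3}s^{-4/3}\ge c\,L^{-2/3}\Big(\frac{C\Delta}n\Big)^{1/3}.\qquad∎$$

## References

[1] K. S. Tharakan, H. Dahrouj, N. Kouzayha, H. ElSawy, and T. Y. Al-Naffouri, "Personalized federated learning for cellular VR: Online learning and dynamic caching," arXiv:2501.11745, 2025.

[2] K. S. Tharakan, B. N. Bharath, N. Garg, V. Bhatia, and T. Ratnarajah, "Learning to cache: Federated caching in a cellular network with correlated demands," *IEEE Trans. Commun.*, 2022.

[3] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," in *Proc. IEEE INFOCOM*, 2019.

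[4] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits on the regret of online network-caching," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[5] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, 2013.

[6] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[7] Q. Meng, G. Ke, T. Wang, W. Chen, Q. Ye, Z.-M. Ma, and T.-Y. Liu, "A communication-efficient parallel algorithm for decision tree," in *Proc. NeurIPS*, 2016.

[8] C. Amiraz, R. Krauthgamer, and B. Nadler, "Distributed sparse normal means estimation with sublinear communication," *Information and Inference*, 2022; arXiv:2102.03060.

[9] A. D. Procaccia and N. Shah, "Is approval voting optimal given approval votes?" in *Proc. NeurIPS*, 2015.

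[10] F. Chierichetti and J. Kleinberg, "Voting with limited information and many alternatives," arXiv:1110.1785, 2011.

[11] J. Acharya, C. Canonne, Y. Liu, Z. Sun, and H. Tyagi, "Distributed estimation with multiple samples per user: Sharp rates and phase transition," in *Proc. NeurIPS*, 2021.

[12] D. Yuan, T. Guo, and Z. Huang, "Adaptive refinement protocols for distributed distribution estimation under $\ell^p$-losses," arXiv:2410.06884, 2024.

[13] X. Huang, D. Lee, E. Dobriban, and H. Hassani, "Collaborative learning of discrete distributions under heterogeneity and communication constraints," in *Proc. NeurIPS*, 2022.

[14] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, 1996.

[15] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, 1956.

[16] R. R. Bahadur and L. A. Goodman, "Impartial decision rules and sufficient statistics," *Ann. Math. Statist.*, 1952.

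[17] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, 1980.

[18] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, 2018.
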